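\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Nh}{\hat{N}}
\newcommand{\ad}{\hat{a}^{\dagger}}
\newcommand{\psucc}{p_{\operatorname{succ}}}
\begin{document}

\title{A short proof of the strong converse for optical quantum channels
under a photon-number occupation constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong converse for the classical
capacity of phase-insensitive bosonic Gaussian channels under the
photon-number occupation constraint, a theorem of Roy Bardhan,
Garc\'{\i}a-Patr\'{o}n, Wilde, and Winter. The original proof combines a
concentration bound for the output photon number, a dimension count, entropy
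smoothing, and the multimode Gaussian optimizer theorem, which it takes from
the literature. Ours needs none of the first three, and it proves the required
form of the fourth in one paragraph, from the Leibniz rule and the fact that a
nonzero polynomial has a nonzero constant derivative. The resulting bound is
explicit at every blocklength. At any fixed rate above capacity, the success
probability is at most an exponentially small term plus twice the probability
that the code exceeds the photon-number cutoff.
\end{abstract}

\section{Introduction}

The classical capacity of a quantum channel is the largest rate at which
messages can be sent with an error that vanishes as the number of channel uses
grows \cite{Hol98,SW97}. This definition says little about what happens at
higher rates. A \emph{strong converse} supplies the missing information: above
capacity, the probability of correct decoding tends to zero, so that
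tolerating a fixed error buys no additional rate.

Strong converses for quantum channels were first obtained for classical inputs
\cite{ON99,W99}, and then for certain covariant channels \cite{KW09} and for
entanglement-breaking and Hadamard channels \cite{WWY14}. A recent preprint
treats all finite-dimensional channels \cite{CT26}. Optical channels are
infinite dimensional, and for them the answer depends on how the input energy
is limited. Wilde and Winter \cite{WW14} showed that the pure-loss channel has
no strong converse under a constraint on the mean photon number. They also
showed that it has one under an \emph{occupation constraint}, which asks that
$n$ channel uses receive at most $\lceil nN_S\rceil$ photons in total, except
with a probability $\delta_1(n)$ that tends to zero.

Building on \cite{WW14,BW14}, Roy Bardhan, Garc\'{\i}a-Patr\'{o}n, Wilde, and
Winter \cite{BGWW15} proved the strong converse under the occupation
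constraint for every phase-insensitive Gaussian channel. They show that the
output photon number concentrates, project onto a subspace whose dimension can
be estimated, and pass from the smooth min-entropy to a R\'{e}nyi entropy. At
that point they invoke the multimode Gaussian optimizer theorem
\cite{GHG15,MGH14,GHM15}, according to which the vacuum minimizes the output
R\'{e}nyi entropy. Later work has gone further with heavier tools. Mahmood,
Wagner, and Wilde \cite{MWW26} find the second-order rate under mean and
variance constraints, using a thermal reference state and the majorization
theorem of Lieb and Solovej \cite{LS16}. Gao and Adesso \cite{GA26} extend the
R\'{e}nyi optimizer theorem to all finite-mode Gaussian channels.

In this paper, we reprove the theorem of \cite{BGWW15}, for the same channels
and under the same constraint, by working with one family of operators: the
\emph{photon-added thermal operators}, obtained by applying a polynomial in
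the creation operators to a thermal state. There are three steps.
\begin{enumerate}
\item After normalization, such an operator is no purer than the thermal state
it came from (Lemma~\ref{lem:purity}).
\item If the input has bounded photon number, the channel output is a sum of
such operators. It stays so when reweighted exponentially in the photon
number, and its trace is then explicit (Lemma~\ref{lem:output}).
\item H\"{o}lder's inequality turns these two facts into a bound on the
success probability (Theorem~\ref{thm:main}).
\end{enumerate}
The reweighting takes the place of the concentration argument, the output
projection, the dimension count, and the smoothing. No optimizer,
majorization, or additivity theorem is assumed.

Several ingredients come from earlier work. As a statement,
Lemma~\ref{lem:purity} is the optimizer theorem of \cite{MGH14,GHM15} for an
amplifier whose input has bounded photon number. The idea of comparing an
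output with its isospectral complement, and recognizing the complement as a
mixture of outputs, is from \cite{GHG15,MGH14}. Lieb and Solovej \cite{LS16}
carry out this comparison by normal ordering for cloning channels. The use of
a photon-number cutoff to ensure that an optimizer exists is due to Mari
\cite[Addendum]{GHM15}; see also \cite{Hol16}. Our contribution to the lemma
is a direct formulation in terms of polynomials, in which the argument ends at
once: a derivative of top order of an optimizer is a constant optimizer. This
replaces the limiting procedure of \cite{GHG15}, the induction of \cite{LS16},
and the combination of strict concavity, a characterization of coherent
states, and approximation used in \cite{MGH14,GHM15}. The reweighting in
Lemma~\ref{lem:output} is the noiseless linear amplifier of quantum optics,
whose effect on Gaussian channels was worked out in \cite{BBGT14}. The third
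step is the method of Arimoto \cite{Ari73}, in the quantum form of
\cite{ON99,KW09}, with the sandwiched weighting of \cite{WWY14,MDSFT13}.

Section~\ref{sec:prelim} fixes notation and collects the standard facts that
we use. Section~\ref{sec:sc} contains the proof, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We consider $n$ modes, with creation operators $\ad=(\ad_1,\ldots,\ad_n)$ and
total photon number $\Nh=\sum_i\ad_i\hat{a}_i$. The projector onto the
finite-dimensional subspace with at most $L$ photons is $\Pi_L$. We use
multi-index notation and the convention $0^0=1$.

\subsection{Phase-insensitive Gaussian channels}

A phase-insensitive Gaussian channel $\mathcal{P}$ has two parameters,
$\tau\geq0$ and $\nu\geq|\tau-1|$. It acts on the characteristic function
$\chi(\mu)=\Tr\{\rho\,e^{\mu\ad-\bar{\mu}\hat{a}}\}$ of one mode by
\begin{equation}
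\chi(\mu)\longmapsto\chi(\sqrt{\tau}\mu)\,e^{-\nu|\mu|^2/2}.
\label{eq:channel}
\end{equation}
The thermal, additive-noise, and amplifier channels are all of this form.
Given a photon budget $N_S\geq0$ per mode, we set
\begin{equation}
N_B'\equiv\frac{\tau+\nu-1}{2},\qquad N_S'\equiv\tau N_S+N_B',\qquad
C\equiv g(N_S')-g(N_B'),
\end{equation}
where $g(t)\equiv(t+1)\log_2(t+1)-t\log_2t$. The number $C$ is the classical
capacity \cite{HW01,GPCH14}, although our proof does not use this fact.

\subsubsection{Structural decomposition}

The pure-loss channel $\mathcal{E}_T$ has $(\tau,\nu)=(T,1-T)$, and the
quantum-limited amplifier $\mathcal{A}_G$ has $(\tau,\nu)=(G,G-1)$. Applying
\eqref{eq:channel} twice verifies the decomposition \cite{GNLSC12}
\begin{equation}
\mathcal{P}=\mathcal{A}_G\circ\mathcal{E}_T,\qquad
G=N_B'+1\geq1,\qquad T=\tau/G\in[0,1].
\label{eq:decomposition}
\end{equation}

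\subsubsection{Action of the two factors}

The channel $\mathcal{E}_T^{\otimes n}$ has Kraus operators
$T^{\Nh/2}(\sqrt{1-T}\,\hat{a})^k/\sqrt{k!}$, $k\in\mathbb{N}_0^n$
\cite{ISS11}, so each photon survives independently with probability $T$. If
$\rho$ is supported on the range of $\Pi_L$, then so is its image, and for
$r>0$,
\begin{equation}
\Tr\{r^{\Nh}\mathcal{E}_T^{\otimes n}(\rho)\}=\Tr\{(1-T+Tr)^{\Nh}\rho\}.
\label{eq:loss}
\end{equation}

The amplifier is best described by the Husimi function
$Q_X(\beta)\equiv\langle\beta|X|\beta\rangle$ of a trace-class operator
$X\geq0$, where $|\beta\rangle$, $\beta\in\mathbb{C}^n$, is a coherent state.
This function determines $X$ and has integral $\Tr X$ with respect to
$d^{2n}\beta/\pi^n$. Its Fourier transform is $\chi(\mu)e^{-|\mu|^2/2}$. By
\eqref{eq:channel}, the amplifier replaces $\mu$ with $\sqrt{G}\mu$ in this
product, and therefore
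\begin{equation}
Q_{\mathcal{A}_G^{\otimes n}(X)}(\beta)=G^{-n}\,Q_X(\beta/\sqrt{G}).
\label{eq:amplifier}
\end{equation}

\subsection{Quantum R\'{e}nyi entropy and photon-added thermal operators}

For $\alpha>1$, the Schatten norm of $X\geq0$ is
$\|X\|_\alpha\equiv(\Tr X^\alpha)^{1/\alpha}$, and the R\'{e}nyi entropy of a
state is $H_\alpha(\rho)\equiv\frac{\alpha}{1-\alpha}\log_2\|\rho\|_\alpha$.
It never exceeds the von Neumann entropy. We use the triangle inequality,
H\"{o}lder's inequality
$\Tr\{XY\}\leq\|X\|_{\alpha/(\alpha-1)}\|Y\|_\alpha$ \cite{Sim05}, and the
L\"{o}wner--Heinz inequality, which says that $0\leq X\leq Y$ implies
$X^{1/\alpha}\leq Y^{1/\alpha}$ for bounded operators \cite{Ped72}.

For $0\leq y<1$, let $\theta_y$ be the one-mode thermal state with eigenvalues
$(1-y)y^k$. Then $\theta_y^{\otimes n}=(1-y)^ny^{\Nh}$, the von Neumann
entropy of $\theta_y$ is $g(y/(1-y))$, and
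\begin{equation}
H_\alpha(\theta_y)=\frac{\log_2(1-y^\alpha)-\alpha\log_2(1-y)}{\alpha-1}.
\label{eq:renyi}
\end{equation}
The vacuum output of the channel is
\begin{equation}
\mathcal{P}(|0\rangle\langle0|)=\theta_z,\qquad
z\equiv\frac{N_B'}{N_B'+1}=1-\frac1G.
\end{equation}

For a complex polynomial $f$ in $n$ variables, the operator
$K=f(\ad)\,y^{\Nh/2}$ is Hilbert--Schmidt, because
$\|f(\ad)|k\rangle\|$ grows only polynomially along the number states. It is
nonzero if $f\neq0$, as one sees by applying it to the vacuum. We define the
\emph{photon-added thermal operator}
\begin{equation}
\omega_y(f)\equiv KK^\dagger=f(\ad)\,y^{\Nh}f(\ad)^\dagger,
\end{equation}
and we write $\mathcal{C}_y$ for the set of finite sums of such operators with
the same $y$. Every vector with bounded photon number has the form
$|\psi\rangle=f(\ad)|0\rangle$, and then $|\psi\rangle\langle\psi|=\omega_0(f)$.
We need two formulas:
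\begin{align}
c^{\Nh}f(\ad)&=f(c\,\ad)\,c^{\Nh}\qquad(c\geq0),\label{eq:commute}\\
Q_{\omega_y(f)}(\beta)&=|f(\bar{\beta})|^2\,e^{-(1-y)|\beta|^2}.
\label{eq:husimi}
\end{align}
The first holds on number states because each creation operator adds one
photon. The second follows from
$\hat{a}_i|\beta\rangle=\beta_i|\beta\rangle$ and the Poisson statistics of
$\Nh$ in a coherent state.

\section{Strong converse for all phase-insensitive Gaussian channels}
\label{sec:sc}

A code of blocklength $n$ and rate $R$ consists of $M=2^{nR}$ states $\rho_m$
on $n$ modes, which may be mixed and entangled, and a decoding POVM
$\{\Lambda_m\}$. Its average success probability is
\begin{equation}
\psucc\equiv\frac1M\sum_m\Tr\{\Lambda_m\mathcal{P}^{\otimes n}(\rho_m)\}.
\end{equation}
The \emph{photon-number occupation constraint} of \cite{WW14,BGWW15} is
\begin{equation}
\frac1M\sum_m\Tr\{\Pi_{\lceil nN_S\rceil}\rho_m\}\geq1-\delta_1(n),
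\label{eq:constraint}
\end{equation}
where $\delta_1(n)\in[0,1]$ tends to zero as $n\to\infty$.

The first step is to show that adding photons to a thermal state, in any
superposition and across any number of modes, cannot make it purer.

\begin{lemma}
\label{lem:purity}
Let $0\leq y<1$ and $\alpha>1$. Every $X\in\mathcal{C}_y$ satisfies
\begin{equation}
\|X\|_\alpha\leq\|\theta_y^{\otimes n}\|_\alpha\Tr X.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We begin with an identity. On vectors $h(\ad)|0\rangle$, the operator $\ad_i$
multiplies the polynomial $h$ by its $i$th variable and $\hat{a}_i$
differentiates it. The Leibniz rule therefore reads
$\hat{a}^pf(\ad)=\sum_j\binom{p}{j}(\partial^jf)(\ad)\,\hat{a}^{p-j}$. Since
$\binom{p}{j}w^{p-j}=\partial^jw^p/j!$, summing over the monomials of
$f(\ad)^\dagger$ gives the normal-ordering formula (cf.\ \cite{NS66,Rez93})
\begin{equation}
f(\ad)^\dagger f(\ad)=\sum_{j\in\mathbb{N}_0^n}\frac1{j!}\,
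(\partial^jf)(\ad)\,(\partial^jf)(\ad)^\dagger,
\end{equation}
in which only finitely many terms are nonzero. Multiplying by $y^{\Nh/2}$ on
both sides and using \eqref{eq:commute}, we find for $K=f(\ad)y^{\Nh/2}$ that
\begin{equation}
K^\dagger K=\sum_j\omega_y(f_j),\qquad
f_j(w)\equiv\frac{(\partial^jf)(\sqrt{y}\,w)}{\sqrt{j!}}.
\label{eq:key}
\end{equation}
This holds on the span of the number states, and hence everywhere, as both
sides are bounded.

Now fix $d$, and let $\kappa$ be the maximum of
$\|\omega_y(f)\|_\alpha/\Tr\omega_y(f)$ over nonzero polynomials of degree at
most $d$. The ratio is continuous and scale invariant and the space is finite
dimensional, so some $f$ attains it. The operators $\omega_y(f)=KK^\dagger$
and $K^\dagger K$ have the same nonzero eigenvalues, and every $f_j$ has
degree at most $d$. Thus \eqref{eq:key} gives
\begin{equation}
\kappa\Tr\{K^\dagger K\}=\|K^\dagger K\|_\alpha
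\leq\sum_j\|\omega_y(f_j)\|_\alpha
\leq\sum_j\kappa\Tr\omega_y(f_j)=\kappa\Tr\{K^\dagger K\}.
\end{equation}
The second inequality must then be an equality term by term, so every nonzero
$f_j$ is also a maximizer. If $w^j$ is a monomial of top degree in $f$, then
$f_j$ is a nonzero constant. Hence
$\kappa=\|y^{\Nh}\|_\alpha/\Tr y^{\Nh}=\|\theta_y^{\otimes n}\|_\alpha$. As
$d$ was arbitrary, the lemma holds for each $\omega_y(f)$, and the triangle
inequality extends it to sums.
\end{IEEEproof}

\bigskip

The second step places the reweighted channel output
$s^{\Nh/2}\mathcal{P}^{\otimes n}(\rho)s^{\Nh/2}$ in the set
$\mathcal{C}_{sz}$. For $s\geq1$ with $sz<1$, define
\begin{equation}
u\equiv\frac1{G(1-sz)}=\frac1{1-N_B'(s-1)},\qquad v\equiv1+\tau(s-1)u\geq1.
\label{eq:uv}
\end{equation}

\begin{lemma}
\label{lem:output}
Let $s\geq1$ and $sz<1$, and let $\rho\geq0$ be supported on the range of
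$\Pi_L$. Then there is an $X\in\mathcal{C}_{sz}$ such that
\begin{equation}
\mathcal{P}^{\otimes n}(\rho)=s^{-\Nh/2}Xs^{-\Nh/2},\qquad
\Tr X=u^n\Tr\{v^{\Nh}\rho\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Consider first the amplifier acting on $|\psi\rangle=f(\ad)|0\rangle$, and put
$X_\psi\equiv G^{-n}\omega_{sz}\big(f(\sqrt{s/G}\;\cdot\,)\big)$. Then
\begin{equation}
\mathcal{A}_G^{\otimes n}(|\psi\rangle\langle\psi|)
=G^{-n}\omega_z\big(f(\,\cdot\,/\sqrt{G})\big)=s^{-\Nh/2}X_\psi s^{-\Nh/2}.
\end{equation}
The first equality holds because, by \eqref{eq:amplifier} and
\eqref{eq:husimi}, both sides have the Husimi function
$G^{-n}|f(\bar{\beta}/\sqrt{G})|^2e^{-|\beta|^2/G}$. The second is
\eqref{eq:commute}. Integrating the Husimi function of $X_\psi$ and rescaling
$\beta$ by $\sqrt{1-sz}$, we obtain
\begin{equation}
\Tr X_\psi=u^n\int|f(\sqrt{su}\,\bar{\beta})|^2e^{-|\beta|^2}\,
\frac{d^{2n}\beta}{\pi^n}
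=u^n\big\|f(\sqrt{su}\,\ad)|0\rangle\big\|^2
=u^n\langle\psi|(su)^{\Nh}|\psi\rangle.
\end{equation}
The operator $\mathcal{E}_T^{\otimes n}(\rho)$ is a finite sum of such
$|\psi\rangle\langle\psi|$. Let $X$ be the sum of the corresponding $X_\psi$.
The first claim follows from \eqref{eq:decomposition}. The second follows from
\eqref{eq:loss} with $r=su$, because
$1-T+Tsu=1+Tu(s-1/u)=1+TGu(s-1)=v$.
\end{IEEEproof}

\bigskip

Together, the two lemmas bound the success probability at every blocklength.

\begin{theorem}
\label{thm:main}
Let $\mathcal{P}$ be a phase-insensitive Gaussian channel. Let
$x,\gamma\in(0,1)$ be such that $s\equiv x^{-\gamma}$ satisfies $sz<1$. With
$\alpha\equiv1/(1-\gamma)$ and $u,v$ as in \eqref{eq:uv}, define
\begin{equation}
C(x,\gamma)\equiv-\log_2(1-x)+\frac{\log_2u+N_S\log_2v}{\gamma}
-H_\alpha(\theta_{sz}).
\end{equation}
Every code of blocklength $n$ and rate $R$ satisfying \eqref{eq:constraint}
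obeys
\begin{equation}
\psucc\leq2v\cdot2^{-n\gamma[R-C(x,\gamma)]}+2\delta_1(n).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $\Pi=\Pi_{\lceil nN_S\rceil}$ and $\Pi^\perp=I-\Pi$. We have
$\rho_m\leq2\Pi\rho_m\Pi+2\Pi^\perp\rho_m\Pi^\perp$, since the difference is
$(\Pi-\Pi^\perp)\rho_m(\Pi-\Pi^\perp)$. By \eqref{eq:constraint}, the terms
$2\Pi^\perp\rho_m\Pi^\perp$ contribute at most $2\delta_1(n)$ to $\psucc$.
Applying Lemma~\ref{lem:output} to each $\Pi\rho_m\Pi$ gives operators
$X_m\in\mathcal{C}_{sz}$ with $\Tr X_m\leq u^nv^{nN_S+1}$ and
\begin{equation}
\psucc\leq\frac2M\sum_m\Tr\{\Lambda_ms^{-\Nh/2}X_ms^{-\Nh/2}\}+2\delta_1(n).
\label{eq:cut}
\end{equation}
By Lemma~\ref{lem:purity},
\begin{equation}
\|X_m\|_\alpha\leq B\equiv2^{-n\gamma H_\alpha(\theta_{sz})}\,u^nv^{nN_S+1}.
\end{equation}
Let $Y\equiv(\sum_mX_m^\alpha)^{1/\alpha}$. Then
$\|Y\|_\alpha\leq M^{1/\alpha}B$, and the L\"{o}wner--Heinz inequality gives
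$X_m\leq Y$ for every $m$. Using $\sum_m\Lambda_m=I$ and then H\"{o}lder's
inequality,
\begin{equation}
\sum_m\Tr\{\Lambda_ms^{-\Nh/2}X_ms^{-\Nh/2}\}\leq\Tr\{s^{-\Nh}Y\}
\leq(\Tr x^{\Nh})^\gamma\,\|Y\|_\alpha\leq(1-x)^{-n\gamma}M^{1-\gamma}B.
\end{equation}
Substituting this into \eqref{eq:cut} yields \eqref{eq:main}.
\end{IEEEproof}

\bigskip

It remains to take $\gamma$ small.

\begin{corollary}[Strong converse]
\label{cor:sc}
Let $\mathcal{P}$ be a phase-insensitive Gaussian channel and let
$\delta_2>0$. There are constants $A,c>0$, depending only on $\tau$, $\nu$,
$N_S$, and $\delta_2$, such that every code of blocklength $n$ and rate
$R\geq C+\delta_2$ satisfying \eqref{eq:constraint} obeys
\begin{equation}
\psucc\leq A\,2^{-cn}+2\delta_1(n).
\label{eq:sc}
\end{equation}
In particular, $\psucc\to0$ at every fixed rate $R>g(N_S')-g(N_B')$, and the
convergence is exponentially fast if that of $\delta_1(n)$ is.
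\end{corollary}

\begin{IEEEproof}
Fix $x$ and let $\gamma\to0$. Then $s\to1$, so that eventually $sz<1$, and
\begin{equation}
s-1=\gamma\ln(1/x)+O(\gamma^2),\quad u=1+N_B'(s-1)+O(\gamma^2),\quad
v=1+\tau(s-1)+O(\gamma^2).
\end{equation}
Moreover $H_\alpha(\theta_{sz})\to g(N_B')$. Indeed, for $z=0$ both sides
vanish. For $z>0$, the numerator in \eqref{eq:renyi} is smooth near
$(\alpha,y)=(1,z)$ and vanishes on $\alpha=1$, so the quotient extends
continuously, with the von Neumann entropy as its value there. Consequently,
\begin{equation}
\lim_{\gamma\to0}C(x,\gamma)=-\log_2(1-x)-N_S'\log_2x-g(N_B').
\end{equation}
The right-hand side equals $C$ at $x=N_S'/(N_S'+1)$ if $N_S'>0$, and it tends
to $C$ as $x\to0$ if $N_S'=0$. We can therefore choose $x$ and $\gamma$ with
$C(x,\gamma)\leq C+\delta_2/2$. Theorem~\ref{thm:main} then gives
\eqref{eq:sc} with $A=2v$ and $c=\gamma\delta_2/2$.
\end{IEEEproof}

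\bigskip

Finally, we recover the quantitative form in which the result is stated in
\cite{BGWW15}. That form involves a sequence $\delta_3(n)$ which is required
only to decrease to zero. Here it decreases exponentially.

\begin{corollary}
\label{cor:original}
In the setting of Corollary~\ref{cor:sc}, let
$\delta_3(n)\equiv\frac12A^22^{-2cn}$ and
$\delta_6(n)\equiv2\sqrt{\delta_1(n)+2\sqrt{\delta_1(n)}+\delta_3(n)}$. For
every code satisfying \eqref{eq:constraint}, of any rate $R$, and for all
$\alpha>1$ and $\varepsilon\in(0,1)$,
\begin{align}
\psucc&\leq2^{-nR}\,2^{n[g(N_S')-g(N_B')+\delta_2]}+\delta_6(n)
\label{eq:clean}\\
&\leq2^{-nR}\,2^{n\left[g(N_S')-H_\alpha(\mathcal{P}(|0\rangle\langle0|))
+\delta_2+\frac{1}{n(\alpha-1)}\log_2(1/\varepsilon)\right]}
+\varepsilon+\delta_6(n).\label{eq:original}
\end{align}
\end{corollary}

\begin{IEEEproof}
If $R<C+\delta_2$, the first term in \eqref{eq:clean} exceeds one. Otherwise
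\eqref{eq:sc} gives
$\psucc^2\leq4\delta_3(n)+8\delta_1(n)^2\leq\delta_6(n)^2$, since
$\delta_1(n)\leq1$. The second inequality follows from
$H_\alpha(\theta_z)\leq g(N_B')$.
\end{IEEEproof}

\bigskip

Inequality \eqref{eq:original} is Theorem~1 of \cite{BGWW15}. The bound in
Corollary~1 of that paper is \eqref{eq:clean} with further nonnegative terms
added to the exponent and to the sum, so it follows as well.

\section{Conclusion}
\label{sec:conclusion}

Under the photon-number occupation constraint, the strong converse for
phase-insensitive Gaussian channels follows from two properties of
photon-added thermal operators and H\"{o}lder's inequality. The first property
is the identity \eqref{eq:key}, which forces a constant polynomial to be
optimal. The second is that exponential reweighting keeps a channel output in
the same family and changes only its parameters. The number of modes plays no
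part in either argument, so entangled codewords need no separate treatment.

We have not addressed whether optimizing \eqref{eq:main} over $x$ and $\gamma$
gives the exact strong converse exponent when $\delta_1(n)=0$. Another
question is whether a similarly short argument exists for phase-sensitive
channels, whose optimal inputs may be squeezed.

\end{document}
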